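# A Short Proof of the Universality of the LASSO Cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $y=Ax_0+w$ be a noisy linear observation of $x_0\in\mathbb R^n$, with $A\in\mathbb R^{m\times n}$ random, and let $\mathrm{OPT}(A)$ be the normalized LASSO cost at a fixed $\lambda>0$. Nguyen proved, under moment assumptions, that as $m/n\to\delta\neq1$ this cost has a limit that does not depend on the law of the entries of $A$. We give a short proof, valid for every $\delta\in(0,\infty)$. It assumes independent centered entries with variance $1/m$ and fourth moments $O(m^{-2})$, a signal whose empirical law and second moment converge, and noise with convergent second and bounded fourth empirical moments. The comparison with a Gaussian matrix rests on one random rounding and one Taylor expansion. It uses no singular value estimate and no $\ell_\infty$ bound on a minimizer.

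## 1 Statement of the Result

Given $y=Ax_0+w$ and $\lambda>0$, the LASSO minimizes $\frac12\|Ax-y\|_2^2+\lambda\|x\|_1$. In terms of the error $v=x-x_0$, its cost is

$$\mathrm{OPT}(A)=\frac1n\min_{v\in\mathbb R^n}L(v,A),\qquad L(v,A)=\frac12\|Av-w\|_2^2+\lambda\|x_0+v\|_1. \tag{1}$$

We study a sequence of such problems indexed by $n$, with $x_0$ and $w$ deterministic.

**Theorem 1.** *Suppose that, as $n\to\infty$:*

- *the empirical distribution of $x_0$ converges weakly to the law $p_{X_0}$ of a random variable $X_0$, and $\|x_0\|_2^2/n\to\mathbb E X_0^2<\infty$;*
- *$m/n\to\delta\in(0,\infty)$, and the entries of $A$ are independent and satisfy, for a constant $K$,*
$$\mathbb EA_{ij}=0,\qquad \mathbb EA_{ij}^2=1/m,\qquad \mathbb EA_{ij}^4\le K/m^2; \tag{2}$$
- *$\|w\|_2^2/m\to\sigma^2$, and $\|w\|_4^4/m$ is bounded.*

*Then for each fixed $\lambda>0$, $\mathrm{OPT}(A)$ converges in probability to the constant $\mathrm{OPT}^*=\mathrm{OPT}^*(\delta,\lambda,\sigma,p_{X_0})$ defined in (5).*

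This contains the main theorem of Nguyen [Ngu17, Theorem 1]. That theorem also assumes identically distributed entries with a bounded moment of order $p>4$, a tenth moment for the signal, and $\delta\ne1$.

Nguyen's proof has two parts besides the Gaussian case. The first bounds the $\ell_2$ norm of the minimizer by a Kashin-type theorem, using the Bai–Yin law and a singular value estimate of Tikhomirov [Tik16]. The second imports universality of the elastic net cost from [MN17], which needs an $\ell_\infty$ bound on the minimizer followed by the Lindeberg argument of [KM11]. We keep Nguyen's plan of adding a ridge term and removing it by an $\ell_2$ bound, and we replace both parts by direct calculations.

The ideas behind these calculations have appeared before. Panahi and Hassibi [PH17] treat least squares with smooth strongly convex penalties by a Lindeberg argument, and reach the LASSO for sub-Gaussian entries. Koehler and Sohn [KS26], working on ellipsoid fitting, replace one sample at a time. They observe that for the squared loss a second-order expansion makes two matching moments sufficient, with no delocalization of the minimizer. Our Lemma 5 follows this principle, and its expansion is the leave-one-out approximation familiar from El Karoui [EK18]. The rounding in Section 2 is adapted from Livshyts [Liv21]. A different route is taken by Han and Shen [HS23], whose general cost comparison requires an $\ell_\infty$ constraint and, for the squared loss, six moments.

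After fixing notation, we treat the Gaussian case in Section 1.2. The universality argument is contained in Sections 2 and 3.

### 1.1 Notations

We write $t_+=\max(t,0)$, $u\cdot v$ for the inner product, $\|\cdot\|_F$ for the Frobenius norm, and $a_1,\dots,a_m$ for the rows of $A$. The matrix $G$ has i.i.d. $\mathsf N(0,1/m)$ entries. We take $K\ge3$, so that $G$ also satisfies (2). "With high probability" means with probability tending to one.

Throughout, $n$ is large, and $B$ is a constant such that $L(0,A)=\frac12\|w\|_2^2+\lambda\|x_0\|_1\le Bn$. For a row $a$ and a fixed $z\in\mathbb R^n$, expanding the powers gives

$$\mathbb E(a\cdot z)^2=\frac{\|z\|_2^2}{m},\qquad \mathbb E(a\cdot z)^4\le\frac{K\|z\|_2^4}{m^2}. \tag{3}$$

### 1.2 Formula for $\mathrm{OPT}^*$ and the Gaussian Case

The Gaussian limit is known [BM12, TOH15], and [Ngu17] quotes it. We derive it here so that it is available under exactly our assumptions. As in [MRSY19], we phrase it as an optimization over random variables.

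For square-integrable $V,X,Z$ on a common probability space, let

$$\Psi(V;X,Z)=\frac\delta2\left(\sqrt{\sigma^2+\frac{\mathbb EV^2}{\delta}}-\frac{\mathbb E[ZV]}{\delta}\right)_+^2+\lambda\,\mathbb E|X+V|, \tag{4}$$

and let $\Psi_T(X,Z)$ be its infimum over $V$ with $\mathbb EV^2\le T$. Replacing $V$ by $\mathbb E[V\mid X,Z]$ increases neither $\mathbb EV^2$ nor $\Psi$, so $\Psi_T$ depends only on the law of $(X,Z)$. From now on, $Z\sim\mathsf N(0,1)$ is independent of $X_0$. Define

$$\mathrm{OPT}^*=\inf_V\Psi(V;X_0,Z)=\lim_{T\to\infty}\Psi_T(X_0,Z). \tag{5}$$

**Theorem 2.** *In the setting of Theorem 1, for each $T>0$,*
$$\frac1n\min_{\|v\|_2^2\le Tn}L(v,G)\to\Psi_T(X_0,Z)\quad\text{in probability.}$$

*Proof.* We use the convex Gaussian min-max theorem [TOH15], which states the following. Let $S\subset\mathbb R^n$ and $U\subset\mathbb R^m$ be compact and convex. Let $\psi(v,u)$ be continuous, convex in $v$ and concave in $u$. For independent standard Gaussian vectors $g\in\mathbb R^m$ and $h\in\mathbb R^n$, put

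$$\Phi=\min_{v\in S}\max_{u\in U}\{u\cdot Gv+\psi(v,u)\},\qquad \Phi'=\min_{v\in S}\max_{u\in U}\left\{\frac{\|v\|_2\,g\cdot u-\|u\|_2\,h\cdot v}{\sqrt m}+\psi(v,u)\right\}.$$

Then $\mathbb P(|\Phi-c|>t)\le2\,\mathbb P(|\Phi'-c|\ge t)$ for all $c\in\mathbb R$ and $t>0$.

Take $S=\{\|v\|_2^2\le Tn\}$, let $U$ be a centered ball, and set $\psi=-u\cdot w-\frac12\|u\|_2^2+\lambda\|x_0+v\|_1$. For each realization, $\Phi$ and $\Phi'$ are eventually constant as the radius of $U$ grows. Hence the inequality also holds for $U=\mathbb R^m$. In that case $\Phi=\min_SL(v,G)$ and, with $r=\|v\|_2/\sqrt m$,

$$\frac{\Phi'}n=\min_{v\in S}\left\{\frac m{2n}\left(\frac{\|rg-w\|_2}{\sqrt m}-\frac{h\cdot v}m\right)_+^2+\frac\lambda n\|x_0+v\|_1\right\}.$$

In probability, $\|g\|_2^2/m\to1$ and $g\cdot w/m\to0$. So, uniformly on $S$, we have $\|rg-w\|_2^2/m=r^2+\sigma^2+o_{\mathbb P}(1)$, and also $h\cdot v/m=O_{\mathbb P}(1)$. Therefore $\Phi'/n=\Psi_T(X_n,Z_n)+o_{\mathbb P}(1)$, where $(X_n,Z_n)$ has the empirical law of the pairs $(x_{0,j},h_j)$.

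By the law of large numbers, this law converges in probability to that of $(X_0,Z)$, weakly and with second moments, hence in the 2-Wasserstein distance. Under any coupling, the same $V$ can be used for both pairs. For $\mathbb EV^2\le T$, this changes $\mathbb E[ZV]$ by at most $\sqrt T\,\|Z_n-Z\|_{L^2}$ and $\mathbb E|X_0+V|$ by at most $\|X_n-X_0\|_{L^2}$. Thus $\Psi_T(X_n,Z_n)\to\Psi_T(X_0,Z)$ in probability. The min-max inequality transfers this limit from $\Phi'/n$ to $\Phi/n$. □

*Remark.* Formula (5) agrees with the one in [Ngu17], although we do not need this fact. Let $\eta(x;t)=\operatorname{sign}(x)(|x|-t)_+$. That formula uses $\tau,\alpha>0$ solving
$$\tau^2=\sigma^2+\mathbb EV_*^2/\delta,\qquad\lambda=\alpha\tau(1-q/\delta),$$
where $V_*=\eta(X_0+\tau Z;\alpha\tau)-X_0$ and $q=\mathbb P(|X_0+\tau Z|\ge\alpha\tau)$. Gaussian integration by parts gives $\mathbb E[ZV_*]=\tau q$. So the first term of (4) has $L^2$ gradient $\lambda(V_*-\tau Z)/(\alpha\tau)$ at $V_*$. By the definition of $\eta$, the negative of this gradient is a subgradient of $\lambda|\cdot|$ at $X_0+V_*$. Since $\Psi$ is convex in $V$, it is minimized at $V_*$, and
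$$\mathrm{OPT}^*=\frac{\delta\tau^2}2\left(1-\frac q\delta\right)^2+\lambda\,\mathbb E|\eta(X_0+\tau Z;\alpha\tau)|.$$

## 2 Kashin's theorem

On $\ker A$, the next inequality is Kashin's equivalence of the $\ell_1$ and $\ell_2$ norms. Stated on all of $\mathbb R^n$, it applies directly to the LASSO.

Related bounds under weak moment assumptions appear in [Oli16, LM17]. Random rounding as a way to replace the operator norm by the Frobenius norm comes from [Liv21], and is applied to compressible vectors in [FLM25].

**Proposition 3.** *Let $A$ have independent entries satisfying (2), and let $m/n\to\delta\in(0,\infty)$. There is a constant $C_0=C_0(\delta,K)$ such that, with high probability,*

$$\|v\|_2\le C_0\left(\|Av\|_2+\frac{\|v\|_1}{\sqrt n}\right)\qquad\text{for all }v\in\mathbb R^n. \tag{6}$$

*Proof.* We first treat the integer points $\mathcal N=\{z\in\mathbb Z^n:\|z\|_1\le\theta n\}$. For every $t>0$,

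$$|\mathcal N|\le\sum_{z\in\mathbb Z^n}e^{t(\theta n-\|z\|_1)}=\left(e^{t\theta}\,\frac{1+e^{-t}}{1-e^{-t}}\right)^n.$$

Choose $t$ large and then $\theta\in(0,1)$ small, so that $|\mathcal N|\le e^{\delta n/(16K)}$.

Fix $z\neq0$. By (3), the independent nonnegative variables $Y_i=m(a_i\cdot z)^2/\|z\|_2^2$ satisfy $\mathbb EY_i=1$ and $\mathbb EY_i^2\le K$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we get $\mathbb Ee^{-Y_i/(2K)}\le e^{-3/(8K)}$. Markov's inequality gives $\mathbb P(\sum_iY_i\le m/2)\le e^{-m/(8K)}$.

Also, $\|A\|_F^2$ has mean $n$ and variance at most $Kn/m$. By a union bound and Chebyshev's inequality, with high probability

$$\|z\|_2^2\le2\|Az\|_2^2\ \text{ for all }z\in\mathcal N,\qquad\text{and}\qquad\|A\|_F^2\le2n. \tag{7}$$

Fix $A$ satisfying (7). Given $v\ne0$, rescale it so that $\|Av\|_2+\|v\|_1/\sqrt n=\theta\sqrt n/3$. Round its coordinates independently to $z_j\in\{\lfloor v_j\rfloor,\lceil v_j\rceil\}$, with $\mathbb Ez_j=v_j$. Rounding never reverses a sign, and $\operatorname{Var}z_j\le1/4$. Hence

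$$\mathbb E\|z\|_1=\|v\|_1\le\frac{\theta n}3,\qquad\mathbb E\|Az\|_2^2\le\|Av\|_2^2+\frac14\|A\|_F^2\le n.$$

By Markov's inequality, some outcome has both $z\in\mathcal N$ and $\|Az\|_2^2\le3n$. For this outcome, (7) gives
$$\|v\|_2\le\|z\|_2+\sqrt n\le(\sqrt6+1)\sqrt n\le4\sqrt n.$$
This proves (6) with $C_0=12/\theta$. □

## 3 Proof of Theorem 1

We begin with the consequence of Proposition 3 for the minimizer.

**Lemma 4.** *In the setting of Theorem 1, there is a constant $T_0=T_0(\delta,K,B,\lambda)$ such that, with high probability, every minimizer $\hat v$ in (1) satisfies $\|\hat v\|_2^2\le T_0n$.*

*Proof.* From $L(\hat v,A)\le L(0,A)\le Bn$ and the triangle inequality, $\|A\hat v\|_2\le2\sqrt{2Bn}$ and $\|\hat v\|_1\le2Bn/\lambda$. Now apply (6). □

Fix $\varepsilon\in(0,1]$ and put $\varphi(t)=\lambda\sqrt{t^2+\varepsilon^2}$. This function is convex, with $0\le\varphi(t)-\lambda|t|\le\lambda\varepsilon$ and $|\varphi'''|\le3\lambda/\varepsilon^2$. Define the smoothed cost

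$$F(A)=\min_{v\in\mathbb R^n}\left\{\frac12\sum_{i=1}^m(a_i\cdot v-w_i)^2+\sum_{j=1}^n\varphi(x_{0,j}+v_j)+\frac\varepsilon2\|v\|_2^2\right\}. \tag{8}$$

Below, $C$ denotes constants depending only on $\delta,K,B,\lambda,\varepsilon$. The next lemma shows that the mean contribution of one row to $F$ is almost independent of the law of that row.

**Lemma 5.** *Fix $i$, and freeze all rows except the $i$-th at arbitrary values. Let $H$ be the objective in (8) with the $i$-th square removed, and let $\Delta_i=F(A)-\min H$. There is a number $D$, determined by $H$ and $w_i$, such that whenever the row $a=a_i$ has independent entries satisfying (2),*

$$|\mathbb E\Delta_i-D|\le C(1+w_i^4)\,n^{-1/4},\qquad\mathbb E\Delta_i^2\le C(1+w_i^4). \tag{9}$$

*Proof.* Let $v_*$ minimize $H$, and let $Q=\nabla^2H(v_*)\succeq\varepsilon I$. Neither depends on $a$. Put

$$s=a\cdot v_*-w_i,\qquad b=Q^{-1}a.$$

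Since $\frac\varepsilon2\|v_*\|_2^2\le H(v_*)\le H(0)\le(B+\lambda)n$, (3) gives $\mathbb Es^4\le C(1+w_i^4)$.

Consider the function $J$ and its quadratic approximation $J_0$:

$$J(z)=H(v_*+z)-H(v_*)+\tfrac12(s+a\cdot z)^2,\qquad J_0(z)=\tfrac12\,z\cdot Qz+\tfrac12(s+a\cdot z)^2.$$

We have $\Delta_i=\min J$. Both functions are nonnegative and equal $s^2/2$ at $z=0$, so both minima lie in $[0,s^2/2]$. This proves the second bound in (9).

The minimizer $d$ of $J_0$ is explicit:

$$d=-\frac{s\,b}{1+a\cdot b},\qquad J_0(d)=\frac{s^2}{2(1+a\cdot b)}.$$

Since $a\cdot b\ge0$, we have $\|d\|_\infty\le|s|\,\|b\|_4$. Also $\varepsilon\|d\|_2^2\le2J_0(d)\le s^2$.

Because $\nabla H(v_*)=0$, we can write $J(z)-J_0(z)=\sum_jR_j(z_j)$, where $R_j$ is the remainder in the second-order Taylor expansion of $\varphi$ at $x_{0,j}+v_{*,j}$. These remainders satisfy $|R_j(t)|\le C|t|^3$ and $|R_j'(t)|\le Ct^2$. As $\nabla J_0(d)=0$, it follows that

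$$|J(d)-J_0(d)|\le Cs^2\|d\|_\infty,\qquad\|\nabla J(d)\|_2^2\le Cs^2\|d\|_\infty^2.$$

Strong convexity of $J$ gives $0\le J(d)-\Delta_i\le\|\nabla J(d)\|_2^2/(2\varepsilon)$. Hence $|\Delta_i-J_0(d)|\le Cs^2\|d\|_\infty$ when $\|d\|_\infty\le1$. The same bound holds when $\|d\|_\infty>1$, since both minima lie in $[0,s^2/2]$. So, for every $a$,

$$\left|\Delta_i-\frac{s^2}{2(1+a\cdot b)}\right|\le C|s|^3\|b\|_4. \tag{10}$$

It remains to average over $a$. Each row of $M=Q^{-1}$ has Euclidean norm at most $1/\varepsilon$, so (3) gives $\mathbb E\|b\|_4^4\le C/n$. The quadratic form $a\cdot b=a\cdot Ma$ has mean $\chi=\operatorname{tr}(M)/m$ and variance

$$\sum_jM_{jj}^2\operatorname{Var}(A_{ij}^2)+\frac2{m^2}\sum_{j\ne k}M_{jk}^2\le\frac{K\|M\|_F^2}{m^2}\le\frac Cn.$$

By (10) and Hölder's inequality,

$$\begin{aligned}
\mathbb E\left|\Delta_i-\frac{s^2}{2(1+\chi)}\right|&\le C(\mathbb Es^4)^{3/4}\,(\mathbb E\|b\|_4^4)^{1/4}+(\mathbb Es^4)^{1/2}\operatorname{Var}(a\cdot b)^{1/2}\\
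&\le C(1+w_i^4)\,n^{-1/4}.
\end{aligned}$$

Finally, $\mathbb Es^2=w_i^2+\|v_*\|_2^2/m$. The first bound in (9) therefore holds with
$$D=\frac{w_i^2+\|v_*\|_2^2/m}{2(1+\chi)}.\qquad\square$$

*Proof of Theorem 1.* Take $G$ independent of $A$, and replace the rows of $A$ by those of $G$ one at a time. At step $i$, condition on the other rows. The matrices before and after this step have the same $H$, hence the same $\min H$ and the same $D$. Summing (9) over the steps gives

$$|\mathbb EF(A)-\mathbb EF(G)|\le Cn^{-1/4}\sum_{i=1}^m(1+w_i^4)=O(n^{3/4}).$$

The Efron–Stein inequality [BLM13, Theorem 3.1] states that a square-integrable function $f$ of independent variables satisfies $\operatorname{Var}f\le\sum_i\mathbb E(f-f_i)^2$, whenever each $f_i$ is a function of the variables other than the $i$-th. Applied to the rows, it gives
$$\operatorname{Var}F(A)\le\sum_{i=1}^m\mathbb E\Delta_i^2=O(n),$$
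and likewise for $G$. Thus $(F(A)-F(G))/n\to0$ in probability, for each fixed $\varepsilon$.

The objective in (8) is at least $L(v,A)$. Evaluating it at a LASSO minimizer and using Lemma 4, we get with high probability

$$0\le\frac{F(A)}n-\mathrm{OPT}(A)\le\varepsilon\left(\lambda+\frac{T_0}2\right),$$

and likewise for $G$. Since $T_0$ does not depend on $\varepsilon$, it follows that $\mathrm{OPT}(A)-\mathrm{OPT}(G)\to0$ in probability.

By Lemma 4 and Theorem 2, $\mathrm{OPT}(G)\to\Psi_T(X_0,Z)$ in probability for every $T\ge T_0$. These limits must coincide, so by (5) they equal $\mathrm{OPT}^*$. □

## 4 Discussion

The passage from $A$ to $G$ uses only textbook inequalities. The Gaussian min-max theorem enters only in Theorem 2. A reader who takes the Gaussian limit as known, as [Ngu17] does, needs only Sections 2 and 3.

The $\ell_\infty$ bound is singled out in [Ngu17, Section 4] as the obstacle to extending [KM11] beyond a box constraint. Lemma 5 does not need it. The minimizer $v_*$ could be supported on one coordinate, so that $s$ is far from Gaussian, and the lemma would still hold, because its leading term is quadratic in $s$. The vector that must have small coordinates is the response $b=Q^{-1}a$ to the new row. This follows at once from (3), since $Q$ does not depend on $a$.

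Singular value estimates are avoided because the rounding error has mean zero, so its image under $A$ is controlled by $\|A\|_F$. We never split the minimizer along $\ker A$ and its orthogonal complement, so $\delta=1$ needs no special treatment. Our proof of Proposition 3 gives failure probability $O(n^{-2})$. This is weaker than the exponential bound stated in [Ngu17, Proposition 3], which Theorem 1 does not require.

Finally, [Ngu17] remarks that moments of order slightly above two suffice for the signal and the noise. Theorem 1 already covers this for the signal. For the noise, drop the fourth moment assumption, and suppose instead that the empirical law of $w$ converges weakly to that of $W$, with $\|w\|_2^2/m\to\mathbb EW^2=\sigma^2<\infty$. Let $w^R$ be $w$ with its entries clipped to $[-R,R]$. Theorem 1 applies to $w^R$, and $\|w-w^R\|_2^2/m\to\mathbb E(|W|-R)_+^2$. By (1), $\sqrt{2n\,\mathrm{OPT}(A)}$ is 1-Lipschitz in $w$. By (4), $\sqrt{2\,\mathrm{OPT}^*}$ is $\sqrt\delta$-Lipschitz in $\sigma$. Letting $R\to\infty$ gives the conclusion of Theorem 1 for $w$.
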